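\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Tan}{\mathcal{T}}
\DeclareMathOperator{\irr}{irr}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Efficient algebraic estimators of least degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For a curved exponential family given by an algebraic variety, Kobayashi and Wynn obtained second-order efficient estimators from estimating equations of degree two in the parameter. It is shown here that degree one is enough, both for second-order efficiency and for agreement with the maximum likelihood estimator to any prescribed order. The least algebraic degree of an efficient estimator is then studied. It is the same for every order of efficiency, every non-singular true parameter and every rational Fisher metric, and it is a stable birational invariant of the model. It equals one exactly when the model is retract rational, it is the gonality when the model is a curve, and it is $\nu-1$ for almost all hypersurfaces of large degree $\nu$. Examples include closed-form efficient estimators for a log marginal model and for latent class models.
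\end{abstract}

\section{Introduction}

When a statistical model is an algebraic variety, the maximum likelihood estimator (MLE) is typically one root of a polynomial system. The number of complex roots, the ML degree \cite{catanese}, can be very large. Asymptotic efficiency depends only on the behaviour of an estimator close to the model, so there is room to replace the likelihood equations by simpler ones.

Kobayashi and Wynn \cite{kw} did this by Gr\"obner basis reduction. For a model $\V$ of dimension $p$, their main theorem gives a second-order efficient estimator defined by the equations of $\V$ and $p$ further equations of degree at most two in the expectation parameter $\eta$. They reach degree one for first-order efficiency only. Their second-order system has up to $2^p\deg\V$ isolated roots. They propose that an analogue of the ML degree be developed for efficient estimators, and they do not expect these estimators to be rational in the data. We know of no later improvement of their bound.

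We improve it in two steps. Theorem \ref{thm:linear} gives, under the same hypothesis and for every $k$, estimating equations of degree \emph{one} in $\eta$ whose root differs from the MLE by $O_P(N^{-(k+1)/2})$ for sample size $N$. The case $k=2$ is second-order efficient. There are at most $\deg\V$ isolated roots. The price is a higher degree in the data. This degree grows linearly with $k$, and linear growth cannot be avoided.

The second step concerns the smallest number of roots that any system can have. Our main result, Theorem \ref{thm:main}, is that the least algebraic degree of an efficient estimator is an integer $\delta(\V)$ which depends only on the variety. It does not depend on the order of efficiency, the true parameter or the Fisher metric, and it does not drop if we ask only for consistency. Theorem \ref{thm:values} shows that $\delta(\V)$ is a stable birational invariant, smaller than $\deg\V$ for every non-linear model, and evaluates it for curves and for almost all hypersurfaces of large degree. It also shows that rational efficient estimators exist exactly when $\V$ is retract rational in the sense of Saltman \cite{saltman}.

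Several ideas that we use are classical in statistics. Neyman \cite{neyman} and Ferguson \cite{ferguson} obtained first-order efficient estimators by linearization. Finitely many Newton steps from a preliminary estimator reproduce the MLE to any order; see Robinson \cite{robinson} and Andrews \cite{andrews}. For a model with a rational chart this already gives closed forms within the chart. Our Lemma \ref{lem:approx} is a version of this principle in the ambient space, which lets us return to the model only once. Returning to a manifold along a transversal linear space is familiar in optimization \cite{absil}. Closed-form surrogates with first-order accuracy are studied in \cite{teplitsky}. The much stronger requirement that the MLE itself be rational is characterized, for discrete models, in \cite{huh} and \cite{duarte}.

The closest work on the algebraic side is that of Banecki \cite{banecki}, who proved that a retract rational variety has a rational retraction regular at any given non-singular point. Independence of the true parameter is an extension of his theorem from degree one to all degrees. We obtain it by combining his substitution argument with the rescaling used in Tougeron's implicit function theorem \cite{tougeron}. The number $\delta(\V)$ is a relative of the stable and unirational degrees of irrationality of Bastianelli \cite{bastianelli}, and its value for hypersurfaces rests on a theorem of Yang \cite{yang}.

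Section 2 fixes the statistical setting. Section 3 constructs the linear equations and Section 4 treats the least degree. Examples are in Section 5 and root counts in Section 6. A lemma from commutative algebra is proved in Appendix A.

\section{Statistical manifolds and order of efficiency}

\subsection{Curved exponential family and the MLE}
\label{sec:model}

Take a regular minimal exponential family with expectation parameter $\eta$ in an open set $E\subset\R^d$. Let $\bar G(\eta)$ be the Fisher metric with respect to $\eta$, and let $X$ be the mean of the sufficient statistic over $N$ independent observations.

Let $\V\subset\R^d$ be an irreducible real algebraic variety of dimension $p$, where $0<p<d$. Let $\I=\langle m_1,\dots,m_r\rangle$ be the ideal of all real polynomials vanishing on $\V$, and put $m=(m_1,\dots,m_r)^\top$. A point $\eta\in\V$ is non-singular if the Jacobian $Dm(\eta)$ has rank $d-p$. Its kernel is then the tangent space $\Tan_\eta$, and every neighborhood of $\eta$ in $\V$ is Zariski dense in $\V$. The complex Zariski closure $\V_\C$ is irreducible, and $\deg\V$ denotes its degree. We assume the following.

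\begin{itemize}
\item[(M1)] The model $\M\subset E$ is a non-empty open subset of the set of non-singular points of $\V$.
\item[(M2)] There is a polynomial matrix $\tilde e(\eta)$ whose columns span $\bar G(\eta)\Tan_\eta$ for every $\eta\in\M$.
\end{itemize}

The degree reduction theorem of \cite{kw} assumes (M2) with exactly $p$ columns. We allow more. Then (M2) holds whenever $\bar G$ is rational with a denominator that has no zero on $\M$, because Cramer's rule gives polynomial vector fields spanning each $\Tan_\eta$. This covers the multinomial, Poisson and full Gaussian families.

The likelihood equations are
\begin{equation}
\label{eq:mle}
\tilde e(\eta)^\top(\eta-X)=0,\qquad m(\eta)=0 .
\end{equation}
Let $n$ be the largest total degree of these polynomials in $(X,\eta)$. Fix $a\in\M$, and let $e(\eta)$ consist of $p$ columns of $\tilde e(\eta)$ that are independent at $a$. Since $\bar G(a)$ is positive definite,
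\begin{equation}
\label{eq:trans}
e(a)^\top:\Tan_a\to\R^p\quad\mbox{is an isomorphism.}
\end{equation}
By the implicit function theorem on $\V$, for $X$ near $a$ the system (\ref{eq:mle}) has a unique root $\hat\eta(X)$ near $a$. This root is the MLE. It is analytic in $X$, and $\hat\eta(X)=X$ for $X\in\V$.

\subsection{Estimators of order $k$}

An \emph{estimator at} a non-singular point $a$ is a germ of an analytic map $T:(\R^d,a)\to\V$ with $T(\eta)=\eta$ for $\eta\in\V$. The last condition is Fisher consistency. Let $\rho=\rho(X)$ be the Euclidean distance from $X$ to $\V$. For $a\in\M$ we say that $T$ has \emph{order} $k$ if
$$T(X)-\hat\eta(X)=O(\rho^{k+1})$$
on a neighborhood of $a$. Every estimator has order $0$. If the true parameter $\eta^*$ lies in this neighborhood, then $\rho\le\|X-\eta^*\|$ and so $T-\hat\eta=O_P(N^{-(k+1)/2})$.

An estimator is a submersion onto $\V$. So there are local coordinates $X=\eta(u,v)$ in which $\V$ is given by $v=0$ and $T(\eta(u,v))=\eta_u:=\eta(u,0)$. Consider the conditions, for all $u$ and all indices,
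\begin{equation}
\label{eq:amari}
\left.\Bigl(\frac{\partial\eta}{\partial v^\kappa}\Bigr)^{\!\top}\bar G\,\frac{\partial\eta}{\partial u^i}\right|_{v=0}=0,
\qquad
\left.\Bigl(\frac{\partial^2\eta}{\partial v^\kappa\partial v^\lambda}\Bigr)^{\!\top}\bar G\,\frac{\partial\eta}{\partial u^i}\right|_{v=0}=0 .
\end{equation}
The first is Amari's condition for first-order efficiency. The two together are his condition for second-order efficiency after bias correction \cite{amari}. These are the criteria used in \cite{kw}.

\begin{proposition}
\label{prop:amari}
An estimator has order $1$ if and only if the first condition in (\ref{eq:amari}) holds. It has order $2$ if and only if both hold.
\end{proposition}

\begin{proof}
By (\ref{eq:trans}), the map $\eta\mapsto e(\eta)^\top(\eta-X)$ is bi-Lipschitz on $\V$ near $a$, uniformly for $X$ near $a$. It vanishes at $\hat\eta(X)$. Hence $\|T-\hat\eta\|$ is bounded above and below by constant multiples of $\|e(\eta_u)^\top(\eta(u,v)-\eta_u)\|$. Likewise $\rho$ is comparable to $\|v\|$. Now expand in $v$ and use (M2). \qed
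\end{proof}

\section{Algebraic estimators and linear estimating equations}

\subsection{Algebraic estimators and their degree}
\label{sec:alg}

Write $\Oo_a$ for the ring of real rational functions of $X$ that are regular at $a$. We call an estimator at $a$ \emph{algebraic} if it has the form $T(X)=\chi(X,z(X))$, where:

\begin{itemize}
\item[(A1)] $z(X)$ is the root near $0$ of a system $F(X,z)=0$ of $q\ge0$ real polynomial equations in $q$ unknowns, with $F(\eta,0)=0$ for all $\eta\in\V$ and $\det\partial_zF(a,0)\neq0$;
\item[(A2)] $\chi$ is a real rational map, regular at $(a,0)$.
\end{itemize}

Thus the unknowns vanish when the data lie on the model, as residuals, ancillary coordinates and Lagrange multipliers do. Coefficients in $\Oo_a$ may be allowed in $F$, since denominators can be cleared. The definition does not involve the exponential family.

If $p$ polynomial equations in $(X,\eta)$ determine an estimator as a non-singular root on $\V$, then the estimator is algebraic: put $z=\eta-X$ and add $d-p$ of the $m_i$ with independent gradients at $a$. This includes the MLE and the reduced estimators of \cite{kw}.

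The \emph{degree} of $T$ is the degree of the field extension
$$\deg T=[\R(X,T(X)):\R(X)] .$$
It is the number of points above a general $X$ in the complex Zariski closure of the graph of $T$. So a polynomial system with $T$ as a non-singular root has at least $\deg T$ isolated complex roots for general data. Conversely, by the primitive element theorem, $T$ is a rational function of $X$ and of one root of a univariate equation of degree $\deg T$. Degree one means that $T$ is rational in the data.

\begin{remark}
Condition (M2) is necessary near $a$ for an algebraic estimator of order $1$ to exist. Indeed, on $\V$ we have $DT=\partial_X\chi-\partial_z\chi\,(\partial_zF)^{-1}\partial_XF$, evaluated at $(\eta,0)$, which is rational and regular at $a$. If $T$ has order $1$, this matrix equals $D\hat\eta$, the $\bar G$-orthogonal projection onto $\Tan_\eta$. Its rows span $\bar G\Tan_\eta$.
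\end{remark}

\subsection{Rational approximation of the MLE}

Put $\eta=X+t$ and expand the left sides of (\ref{eq:mle}) in $t$ as
$$f(X)+J(X)t+R(X,t),\qquad R(X,t)=\sum_{s=2}^nR_s(X)[t,\dots,t],$$
where $R_s(X)$ is symmetric and $s$-linear, and
$$f=\begin{bmatrix}0\\ m(X)\end{bmatrix},\qquad
J=\begin{bmatrix}\tilde e(X)^\top\\ Dm(X)\end{bmatrix}.$$
By (\ref{eq:trans}), $J$ has rank $d$ on $\M$. Hence $\Delta=\det(J^\top J)$ is positive on $\M$, and $L=\Delta^{-1}A$ with $A=\adj(J^\top J)J^\top$ is a left inverse of $J$. Define
\begin{equation}
\label{eq:rec}
t_1=-Lf,\qquad
t_j=-L\sum_{s=2}^n\ \sum_{j_1+\dots+j_s=j}R_s[t_{j_1},\dots,t_{j_s}]\quad(j\ge2),
\end{equation}
where all $j_i\ge1$, and set
$$\Phi_k(X)=X+t_1(X)+\dots+t_k(X).$$
The map $\Phi_k$ does not depend on $a$. It is not yet an estimator, because its values need not lie on $\V$.

\begin{lemma}
\label{lem:approx}
Let $k\ge1$. The rational map $\Phi_k$ is regular on $\M$ and restricts to the identity on $\V$. Near each point of $\M$,
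\begin{equation}
\label{eq:approx}
\Phi_k(X)-\hat\eta(X)=O(\rho^{k+1}).
\end{equation}
Moreover, $\Delta^{2k-1}\Phi_k$ is a polynomial map of degree at most $(2k-1)(2d+1)n$.
\end{lemma}

\begin{proof}
Since $f$ vanishes on $\V$, so does every $t_j$, and induction gives $t_j=O(\rho^j)$. Put $t=t_1+\dots+t_k$. By (\ref{eq:rec}), the expression $t+Lf+LR(X,t)$ is a finite sum of terms $LR_s[t_{j_1},\dots,t_{j_s}]$ with $j_1+\dots+j_s>k$. It is therefore $O(\rho^{k+1})$. The same expression vanishes at $\hat t=\hat\eta-X$, and $\hat t=O(\rho)$. As $R$ has no terms of degree below two, subtraction gives
$$\|t-\hat t\|\le O(\rho)\|t-\hat t\|+O(\rho^{k+1}),$$
which proves (\ref{eq:approx}).

Next, $t_j=P_j/\Delta^{2j-1}$, where $P_1=-Af$ and
$$P_j=-A\sum_{s=2}^n\Delta^{s-2}\sum_{j_1+\dots+j_s=j}R_s[P_{j_1},\dots,P_{j_s}] .$$
Put $n'=(2d+1)n$. Both $A$ and $\Delta$ have degree at most $2dn$. So $\deg P_1\le n'$, and by induction $\deg P_j\le n'+(s-2)n'+(2j-s)n'=(2j-1)n'$. The last assertion follows. \qed
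\end{proof}

\subsection{Reduction of the estimating equations to degree one}

Consider the $p$ polynomial equations
\begin{equation}
\label{eq:linear}
\Delta(X)^{2k-1}\,e(X)^\top\bigl(\eta-\Phi_k(X)\bigr)=0 .
\end{equation}
If $\tilde e$ has $p$ columns, as in \cite{kw}, then $e=\tilde e$ and this one system serves for all $a\in\M$.

\begin{theorem}
\label{thm:linear}
Assume (M1) and (M2), and let $a\in\M$ and $k\ge1$.
\begin{enumerate}
\item The equations (\ref{eq:linear}) have degree one in $\eta$ and total degree at most $2k(2d+1)n$. Together with $m(\eta)=0$ they define an algebraic estimator of order $k$ at $a$, which is second-order efficient if $k\ge2$. For each $X$ there are at most $\deg\V$ isolated complex roots. For $X$ near $a$ the estimate is the root closest to $X$.
\item Suppose that $p$ polynomial equations determine, as a non-singular root on $\V$, an estimator of order $k$ at $a$ other than the MLE. Then one of them has total degree at least $(k+1)/n^d$.
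\end{enumerate}
\end{theorem}

\begin{proof}
1. The degrees are given by Lemma \ref{lem:approx}. By (\ref{eq:trans}) and the implicit function theorem, for $X$ near $a$ the system has exactly one root $T(X)$ in a fixed complex neighborhood of $a$. This root is real, non-singular and analytic in $X$, and it is the closest root when $X$ is near enough to $a$. For $X\in\V$ it equals $X$. So $T$ is an algebraic estimator.

The map $\eta\mapsto e(X)^\top\eta$ is bi-Lipschitz on $\V$ near $a$, uniformly for $X$ near $a$. Both $T$ and $\hat\eta$ lie on $\V$, so for some constant $C$,
$$\|T-\hat\eta\|\le C\|e(X)^\top(T-\hat\eta)\|=C\|e(X)^\top(\Phi_k-\hat\eta)\|=O(\rho^{k+1}).$$
Proposition \ref{prop:amari} gives second-order efficiency for $k\ge2$. The complex roots form a linear section of $\V_\C$, which has at most $\deg\V$ isolated points by B\'ezout's inequality.

2. Call the estimator $T$. One of the equations, say $P(X,\eta)=0$, fails on the graph of $\hat\eta$, since otherwise $T=\hat\eta$ by uniqueness of the root. We have
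$$P(X,\hat\eta(X))=P(X,\hat\eta(X))-P(X,T(X))=O(\|X-a\|^{k+1}).$$
Choose a line through $a$ on which this function is not identically zero. Choose $d$ of the equations (\ref{eq:mle}) whose $\eta$-gradients are independent at $(a,a)$. Over the line, the graph of $\hat\eta$ is a smooth branch of an irreducible curve which is a component of the solution set of these $d$ equations. The curve has degree at most $n^d$. The restriction of $P$ to it is non-zero and vanishes to order at least $k+1$ at $(a,a)$. By B\'ezout's theorem, $k+1\le n^d\deg P$. \qed
\end{proof}

\section{The least degree of an efficient estimator}

Although the equations (\ref{eq:linear}) are linear, the estimator may still have degree $\deg\V$, because of the equations of the model. We now minimize the degree over all algebraic estimators.

\subsection{Change of the order}

The next lemma allows substitutions which are not dominant.

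\begin{lemma}
\label{lem:subst}
Let $T$ be an analytic germ at $a\in\R^d$ whose components are algebraic over $\R(X)$. Let $\varphi(Y)$ be a real rational map into $\R^d$, regular at $b$, with $\varphi(b)=a$. Then
$$[\R(Y,T(\varphi(Y))):\R(Y)]\le[\R(X,T(X)):\R(X)].$$
\end{lemma}

\begin{proof}
Let $\mu$ be the right side, and let $g$ be a real linear combination of the components of $T$. There is a non-zero polynomial $P(X,y)$, of degree at most $\mu$ in $y$, with $P(X,g(X))=0$. Introduce new variables $s$ and $\xi=(\xi_1,\dots,\xi_d)$. The polynomial $P(\varphi(Y)+s\xi,y)\in\Oo_b[s,\xi,y]$ is non-zero, as one sees at $s=1$. Let $s^jP_j(Y,\xi,y)$ be its lowest non-zero term in $s$. Substitute $y=g(\varphi(Y)+s\xi)$, divide by $s^j$ and let $s\to0$. This gives
$$P_j\bigl(Y,\xi,g(\varphi(Y))\bigr)=0\quad\mbox{for all }\xi\in\R^d .$$
For some real $\xi$, $P_j(Y,\xi,y)$ is a non-zero element of $\R(Y)[y]$. So $g\circ\varphi$ has degree at most $\mu$ over $\R(Y)$. For a suitable choice of $g$, it is a primitive element of $\R(Y,T\circ\varphi)$. \qed
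\end{proof}

\begin{proposition}
\label{prop:order}
Assume (M1) and (M2). If $S$ is an algebraic estimator at $a\in\M$, then $S\circ\Phi_k$ is an algebraic estimator of order $k$ at $a$, and $\deg(S\circ\Phi_k)\le\deg S$.
\end{proposition}

\begin{proof}
Since $\Phi_k$ is regular at $a$ and is the identity on $\V$, substituting it for $X$ preserves (A1), (A2) and Fisher consistency. Since $\hat\eta(X)\in\V$, we have $S(\hat\eta(X))=\hat\eta(X)$. Hence
$$S\circ\Phi_k-\hat\eta=S\circ\Phi_k-S\circ\hat\eta=O(\rho^{k+1})$$
by (\ref{eq:approx}). Lemma \ref{lem:subst} bounds the degree. \qed
\end{proof}

The proof applies to any rational map which is regular at $a$ and satisfies (\ref{eq:approx}).

\subsection{Change of the true parameter}

An estimator constructed at one point may have a pole or a branch point at another. We remove such points by a rational change of the data. The required substitution is essentially that of Banecki \cite{banecki}; Appendix A proves it in the form we need.

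\begin{lemma}
\label{lem:sigma}
Let $b$ be a non-singular point of $\V$ and let $Q\in\R[X]\setminus\I$. There is $\sigma\in\Oo_b^d$ which restricts to the identity on $\V$ and satisfies
$$g\circ\sigma\in(Q\circ\sigma)^2\,\I\Oo_b\qquad\mbox{for every }g\in\I .$$
\end{lemma}

\begin{proposition}
\label{prop:point}
Let $a$ and $b$ be non-singular points of $\V$. For every algebraic estimator $T$ at $a$ there is an algebraic estimator $T'$ at $b$ with $\deg T'\le\deg T$.
\end{proposition}

\begin{proof}
We first simplify (A2). Write $\chi=\chi_1/\chi_0$ with $\chi_0(a,0)\ne0$. Adjoin $d$ unknowns $t$ and the equations $\chi_0(X,z)(X+t)-\chi_1(X,z)=0$. They hold at $(t,z)=0$ for $X\in\V$ near $a$, and so for all $X\in\V$. The enlarged Jacobian is block triangular and non-singular. We may therefore assume that
$$T(X)=X+\Pi z(X),$$
where $\Pi$ selects the first $d$ unknowns. Write
$$F(X,z)=F_0(X)+K(X)z+F_2(X,z),$$
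where $F_2$ contains the terms of degree at least two in $z$. The components of $F_0$ lie in $\I$. The polynomial $Q=\det K$ does not, since $Q(a)\ne0$.

\smallskip
\emph{Case 1: $Q(b)\ne0$.} Let $z_b(X)$ be the solution germ of $F=0$ at $(b,0)$, and put $T_b=X+\Pi z_b$. The complex solutions $(X,z)$ of $F=0$ with $\det\partial_zF\neq0$ form a smooth variety of pure dimension $d$, whose irreducible components are therefore disjoint. The set $\{(\eta,0):\eta\in\V_\C,\ Q(\eta)\ne0\}$ is irreducible, so it lies in one component. The graphs of $z$ and of $z_b$ are both Zariski dense in that component. Hence $(X,T_b)$ and $(X,T)$ satisfy the same polynomial relations. In particular $m(T_b)=0$ and $\deg T_b=\deg T$. Also $z_b$ vanishes on $\V$, by uniqueness of the root. So $T_b$ is an algebraic estimator at $b$.

\smallskip
\emph{Case 2: $Q(b)=0$.} Take $\sigma$ from Lemma \ref{lem:sigma} and put $Q_\sigma=Q\circ\sigma$. With new unknowns $y$, write
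$$F_0\circ\sigma=Q_\sigma^2\,c(X),\qquad F_2(\sigma,Q_\sigma y)=Q_\sigma^2\,\tilde F_2(X,y).$$
The components of $c$ lie in $\I\Oo_b$. Those of $\tilde F_2$ lie in $\Oo_b[y]$ and have no terms of degree below two. Define
\begin{equation}
\label{eq:H}
H(X,y)=y+\adj K(\sigma(X))\,\bigl(c(X)+\tilde F_2(X,y)\bigr).
\end{equation}
The identity $K\adj K=Q\cdot\mathrm{Id}$ gives
\begin{equation}
\label{eq:factor}
F(\sigma,Q_\sigma y)=Q_\sigma\,K(\sigma)\,H(X,y).
\end{equation}
Now $H(\eta,0)=0$ on $\V$ and $\partial_yH(X,0)=\mathrm{Id}$, so $H$ satisfies (A1) at $b$. Let $y(X)$ be its solution germ, which vanishes on $\V$, and put
$$T'(X)=\sigma(X)+Q_\sigma(X)\,\Pi y(X).$$
This map has the form (A2) and is the identity on $\V$. It remains to show that it takes values in $\V$ and to bound its degree.

Represent $T'$ on a small ball about $b$. The ball contains a non-singular point $b'\in\V$ with $Q(b')\ne0$. We have $\sigma(b')=b'$ and $y(b')=0$. By (\ref{eq:factor}) and uniqueness of the root, $Q_\sigma y=z_{b'}\circ\sigma$ near $b'$. Thus $T'=T_{b'}\circ\sigma$ near $b'$. By Case 1 and Lemma \ref{lem:subst}, the germ of $T'$ at $b'$ satisfies $m(T')=0$ and has degree at most $\deg T$. By the identity theorem, $(X,T')$ satisfies the same polynomial relations at $b$ as at $b'$. \qed
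\end{proof}

The points $a$ and $b$ need not lie in the same connected component of $\V$. We can now state the main result.

\begin{theorem}
\label{thm:main}
There is a positive integer $\delta(\V)$, depending only on $\V$, with the following properties.
\begin{enumerate}
\item At every non-singular point of $\V$, the least degree of an algebraic estimator is $\delta(\V)$.
\item For every curved exponential family satisfying (M1) and (M2), every $a\in\M$ and every $k\ge1$, the least degree of an algebraic estimator of order $k$ at $a$ is also $\delta(\V)$.
\end{enumerate}
In particular, $\delta(\V)$ is the least degree of a second-order efficient algebraic estimator.
\end{theorem}

\begin{proof}
Algebraic estimators exist at each non-singular point $a$: choose a linear map $\pi:\R^d\to\R^p$ which is injective on $\Tan_a$, and solve $\pi\eta=\pi X$ on $\V$. Their least degree is independent of $a$ by Proposition \ref{prop:point}. Call it $\delta(\V)$. It is attained in every order by Proposition \ref{prop:order}. \qed
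\end{proof}

One does not have to know the true parameter in order to use these local estimators.

\begin{corollary}
\label{cor:compact}
Assume (M1) and (M2). Let $\M_0\subset\M$ be compact and let $k\ge1$. There are a neighborhood $U$ of $\M_0$ in $\R^d$ and a map $T:U\to\M$, given on each of finitely many semialgebraic pieces by an algebraic estimator of degree $\delta(\V)$, with the following property. Uniformly for $\eta^*\in\M_0$, the probability that $X\notin U$ is exponentially small in $N$, and for every $s>0$,
$$\mathrm{E}_{\eta^*}\bigl[\|T(X)-\hat\eta(X)\|^s\,1_{\{X\in U\}}\bigr]=O(N^{-s(k+1)/2}).$$
\end{corollary}

\begin{proof}
Cover $\M_0$ by finitely many small open balls, on each of which an estimator of degree $\delta(\V)$ takes values in $\M$ and is within $C\rho^{k+1}$ of the MLE. Let $U$ be their union, and use the first ball that contains $X$. Then $\|T-\hat\eta\|\le C\|X-\eta^*\|^{k+1}$ on $U$. The moment generating function of one observation is bounded near zero, uniformly on $\M_0$. The usual moment and Chernoff bounds for a sample mean finish the proof. \qed
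\end{proof}

\subsection{Properties of the least degree}

Two real varieties $\V$ and $\W$ are \emph{stably birational} if $\V\times\R^i$ and $\W\times\R^j$ are birational over $\R$ for some $i,j$. The variety $\V$ is \emph{retract rational} if there are real rational maps $\alpha:\V\dashrightarrow\R^j$ and $\beta:\R^j\dashrightarrow\V$ such that $\beta\circ\alpha$ is defined and equal to the identity on a dense Zariski open set. Let $\irr(\V)$ be the least degree of a dominant real rational map $\V\dashrightarrow\R^p$. For a curve this is the gonality over $\R$.

Following \cite{yang}, let $\corr(\V_\C)$ be the least degree over $\mathbb{P}^p$ of a $p$-dimensional subvariety of $\mathbb{P}^p\times\V_\C$ which dominates both factors. It is a birational invariant. Yang \cite[Theorem A]{yang} proved that it equals $\nu-1$ for a very general hypersurface of degree $\nu\ge2p+2$ in $\mathbb{P}^{p+1}$. Here ``very general'' excludes countably many proper subvarieties of the space of coefficients.

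\begin{theorem}
\label{thm:values}
\begin{enumerate}
\item Stably birational varieties have the same $\delta$.
\item $\delta(\V)=1$ if and only if $\V$ is retract rational.
\item If $\V$ has codimension $c$ in its affine span, then
$$\corr(\V_\C)\le\delta(\V)\le\irr(\V)\le\deg\V-c .$$
\item If $\V$ is a curve, then $\delta(\V)$ is its gonality over $\R$.
\item Let $\nu\ge2d$. For Lebesgue almost every real polynomial of degree $\nu$ on $\R^d$ which takes both signs, the zero set $\V$ has $\delta(\V)=\nu-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a comparison. Suppose that $\alpha:\V\dashrightarrow\W$ is regular at a non-singular point $a$, that $\alpha(a)$ is non-singular on $\W$, that $\beta:\W\dashrightarrow\V$ is regular at $\alpha(a)$, and that $\beta\circ\alpha$ is the identity. Extend $\alpha$ and $\beta$ to rational maps of the ambient spaces, regular at these points. If $S$ is an algebraic estimator for $\W$ at $\alpha(a)$, then $\beta\circ S\circ\alpha$ is one for $\V$ at $a$. Its degree is at most $\deg S$ by Lemma \ref{lem:subst}. Theorem \ref{thm:main} now gives
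\begin{equation}
\label{eq:compare}
\delta(\V)\le\delta(\W).
\end{equation}
We allow $\W=\R^j$, where $S$ is the identity and $\delta(\W)=1$.

1. For birational varieties, (\ref{eq:compare}) applies in both directions. It also gives $\delta(\V)\le\delta(\V\times\R^i)$. The estimator $T\times\mathrm{id}$ gives the reverse inequality.

2. If $\V$ is retract rational, apply (\ref{eq:compare}) with $\W=\R^j$. Conversely, an estimator of degree one is a rational map which is analytic at $a$, and hence regular at $a$. Take it as $\beta$, with $\alpha$ the inclusion of $\V$ in $\R^d$.

3. Let $T$ be an algebraic estimator at $a$. Its derivative is the identity on $\Tan_a$. So its restriction to $a+\Tan_a\cong\R^p$ is a local diffeomorphism onto $\V$. The Zariski closure of the graph of this restriction has dimension $p$ and dominates both $\mathbb{P}^p$ and $\V_\C$. By Lemma \ref{lem:subst}, its degree over $\mathbb{P}^p$ is at most $\deg T$. This is the first inequality.

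For the second, let $\varphi:\V\dashrightarrow\R^p$ have degree $\irr(\V)$, and extend it to $\R^d$. At a general real point $a$ of $\V$ it is regular and its derivative is injective on $\Tan_a$. The equations $\varphi(\eta)=\varphi(X)$ on $\V$ then define an algebraic estimator $T$ at $a$. Since $\R(T)\cong\R(\V)$ and $\varphi(T)\in\R(X)^p$,
$$\deg T\le[\R(T):\R(\varphi(T))]=\irr(\V).$$

The third inequality is classical, and trivial if $c=0$. For $c>0$, take the closure of $\V_\C$ in $\mathbb{P}^{p+c}$. A general $c$-plane meets it in $\deg\V$ points which span the plane \cite[Lecture 18]{harris}. Finiteness of the intersection is an open condition. So $c+1$ general points of $\V_\C$ span a $c$-plane meeting it in at most $\deg\V$ points. Real points are Zariski dense, and we may fix the first $c$ points to be real. Projection from their span maps $\V$ to $\mathbb{P}^p$, and a general fibre has at most $\deg\V-c$ points.

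4. Restrict $T$ to the tangent line, with coordinate $s$. The field $\mathcal{K}=\R(s,T)$ is a finite extension of $\R(T)\cong\R(\V)$, and $[\mathcal{K}:\R(s)]\le\deg T$. So $s$ has at most $\deg T$ poles, counted over $\C$ with multiplicity, on the smooth projective curve with function field $\mathcal{K}$. The norm of $s-\lambda$ from $\mathcal{K}$ to $\R(\V)$ is non-constant for some real $\lambda$; otherwise the characteristic polynomial of $s$ would have constant coefficients. The polar divisor of this norm is bounded by the image of the polar divisor of $s$. Hence $\irr(\V)\le\deg T$, and part 3 gives equality.

5. A countable union of proper complex subvarieties meets the space of real coefficients in a null set. Outside a null set, therefore, the polynomial defines a smooth irreducible projective hypersurface to which Yang's theorem applies, as $2d=2p+2$. Since the polynomial changes sign, its real zeros are Zariski dense in this hypersurface. Both ends of the chain in part 3 then equal $\nu-1$. \qed
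\end{proof}

\begin{remark}
The lower bounds in parts 3--5, and the necessity of retract rationality in part 2, use only that $T$ is an analytic, Fisher consistent germ with algebraic components. So the values in parts 2, 4 and 5 cannot be lowered by dropping the form (A1), (A2).
\end{remark}

\subsection{Summary of the construction}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
{\bf Input}: the model equations $m$, the matrix $\tilde e$, an order $k$, and an algebraic estimator $S$ at some non-singular point of $\V$.

\smallskip
Step 1. Compute $\Phi_k$ by the recursion (\ref{eq:rec}).

Step 2. If $S$ degenerates at the point of interest, replace its equations by (\ref{eq:H}).

Step 3. Substitute $\Phi_k(X)$ for the data in $S$.

\smallskip
{\bf Output}: an algebraic estimator of order $k$ and degree at most $\deg S$.
}}
\end{center}

\section{Examples}

\subsection{Example: log marginal model}
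\label{sec:marginal}

This is the model used for the computations in \cite{kw}.

\begin{itemize}
\item[\textbullet] Model: six independent Poisson variables whose positive means satisfy
$$m_1(\eta):=\eta_1\eta_3\eta_5^2-\eta_2^2\eta_4\eta_6=0,\qquad
\eta_1+\eta_2+\eta_3=\eta_4+\eta_5+\eta_6=\tfrac12 .$$

\item[\textbullet] A rational estimator: put $X_6'=X_1X_3X_5^2/(X_2^2X_4)$ and
$$S(X)=\left(\frac{(X_1,X_2,X_3)}{2(X_1+X_2+X_3)},\ \frac{(X_4,X_5,X_6')}{2(X_4+X_5+X_6')}\right).$$
Since $m_1$ is homogeneous in each triple, $S$ maps the positive orthant into the model. It fixes the model, so $\delta=1$.

\item[\textbullet] Likelihood equations: let $w=(1,-2,1,-1,2,-1)^\top$. By Lagrange's rule, each triple of $\hat\eta$ is proportional to the same triple of $X-\hat\lambda w$, for a multiplier $\hat\lambda$. Hence $\hat\eta=S(X-\hat\lambda w)$, where $\hat\lambda$ is the root near zero of
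$$m_1(X-\lambda w)=g_0(X)+g_1(X)\lambda+g_2(X)\lambda^2+g_3(X)\lambda^3 .$$
On the model, $g_0=0$ and $g_1=-\eta_1\eta_3\eta_5^2\sum_iw_i^2/\eta_i\neq0$.

\item[\textbullet] A second-order efficient estimator: we have $\hat\lambda=-g_0/g_1-g_2g_0^2/g_1^3+O(\rho^3)$. So
$$T(X)=S\Bigl(X+\Bigl(\frac{g_0}{g_1}+\frac{g_2g_0^2}{g_1^3}\Bigr)w\Bigr)$$
is rational and has order $2$ at every point of the model.
\end{itemize}

The other example in \cite{kw}, the periodic Gaussian model, is a parabola in the expectation parameter. It also has $\delta=1$.

\subsection{Example: latent class model}

\begin{itemize}
\item[\textbullet] Model: three discrete variables, each with at least $\ell$ states, which are independent given a hidden variable with $\ell\ge2$ states. Here $\V$ is the Zariski closure of the set of cell probabilities, and the full family is multinomial.

\item[\textbullet] Function field: by Kruskal's theorem \cite{kruskal}, which holds over $\C$ \cite{landsberg}, a sum of $\ell$ rank-one three-way tensors with linearly independent factors in each mode has no other such decomposition of length $\ell$. So $\R(\V)$ is the field of rational functions of the parameters which are invariant under permutation of the classes.

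\item[\textbullet] Rationality, a case of Mattuck's theorem \cite{mattuck}: let $s_i$ be the first conditional probability in class $i$. Take the elementary symmetric functions of the $s_i$. Take also the sums $\sum_iy_is_i^j$ for $0\le j<\ell$, where $y$ runs over the weight and the other free conditional probabilities, omitting the sum of the weights. By the Vandermonde determinant, these $p$ functions determine general parameters up to permutation. So they generate $\R(\V)$, and $\delta=1$.

\item[\textbullet] Estimators: by Theorem \ref{thm:main}, the cell probabilities have rational estimators of every order at every non-singular point with positive cells. This includes the points where the chart above degenerates.
\end{itemize}

\subsection{Example: hyperelliptic curve}

\begin{itemize}
\item[\textbullet] Model: $\eta_2^2=\eta_1g(\eta_1)$, where $\eta_1g(\eta_1)$ is square-free of degree $\nu\ge3$. The gonality is two. So $\delta=2$ for every $\nu$, while the bound from \cite{kw} is $2\nu$.

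\item[\textbullet] Change of the true parameter: the obvious estimator keeps $X_1$ and solves for $\eta_2$. It has a branch point at the origin. An estimator of the same degree at the origin, as promised by Proposition \ref{prop:point}, is
$$S_1=X_2^2/g(X_1),\qquad S_2=X_2\sqrt{g(S_1)/g(X_1)} .$$
\end{itemize}

\subsection{Example: one polynomial constraint}

\begin{itemize}
\item[\textbullet] Model: $\I=\langle m\rangle$ with $\deg m=\nu\ge2$, in a family whose covariance matrix $G=\bar G^{-1}$ is rational in $\eta$.

\item[\textbullet] Approximation of the MLE: put $w=G\nabla m$, $w'=(Dw)w$, $\kappa=w^\top\nabla m$ and $\lambda=m/\kappa$, all evaluated at $X$. The likelihood equations say that $m(\eta)=0$ and that $X-\eta$ is a multiple of $w(\eta)$. Expanding them to second order shows that
$$\Phi(X)=X-\lambda w+\lambda^2\Bigl(w'-\frac{(\nabla m)^\top w'+\frac12w^\top(\nabla^2m)w}{\kappa}\,w\Bigr)$$
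satisfies (\ref{eq:approx}) with $k=2$.

\item[\textbullet] A second-order efficient estimator: fix $o\in\V$ outside $a+\Tan_a$. Put $T=o+s(\Phi(X)-o)$, where $s$ is the root near $1$ of
$$s^{-1}m\bigl(o+s(\Phi(X)-o)\bigr)=0 .$$
The root is simple because $\nabla m(a)^\top(a-o)\ne0$. The equation has degree $\nu-1$ in $s$. By Theorem \ref{thm:values}, this is optimal for almost every $m$ when $\nu\ge2d$.
\end{itemize}

\section{Computation}

A total-degree homotopy follows one path for each root allowed by B\'ezout's bound. Table \ref{tb:roots} compares these bounds with the least degree. The entries 500 and 32 are from \cite{kw}. For the hypersurfaces we take the Gaussian location family with identity covariance and a general constraint of degree $\nu\ge2p+2$. The entry for the MLE is then the exact number of critical points, the Euclidean distance degree \cite{draisma}.

\begin{table}
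\centering
\caption{Numbers of roots for second-order efficient estimation}
\label{tb:roots}
\begin{tabular}{|l|c|c|c|c|}
\hline
model & MLE & degree two \cite{kw} & Theorem \ref{thm:linear} & $\delta(\V)$\\ \hline
log marginal & 500 & 32 & 4 & 1\\ \hline
hypersurface & $\nu\sum_{i=0}^p(\nu-1)^i$ & $2^p\nu$ & $\nu$ & $\nu-1$\\ \hline
hypersurface, $p=3$, $\nu=8$ & 3200 & 64 & 8 & 7\\ \hline
\end{tabular}
\end{table}

The last two columns are the same for every order $k$. B\'ezout numbers can exceed the true degree by a wide margin: Section \ref{sec:marginal} reduces the log marginal MLE to a cubic. The last column is exact. The table counts roots only, and we have not measured running times.

\section{Discussion}

Efficiency of any finite order requires no more roots than consistency does. The ML degree depends on the Fisher metric and on the embedding of the model, whereas $\delta(\V)$ depends only on its stable birational class. We do not give an algorithm for $\delta(\V)$ in general. By Theorem \ref{thm:values}, such an algorithm would decide retract rationality.

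The pieces in Corollary \ref{cor:compact} cannot always be replaced by one formula of the same degree. The unit circle has $\delta=1$. By stereographic projection, a rational map from $\R^2$ to the circle can be written as $g/\bar g$, where $g$ is a complex polynomial prime to its conjugate $\bar g$. If the map is regular on the circle, then $g$ has no zero there, and the winding number of the map is even. So the map is not the identity on the circle. The least degree of an estimator which is analytic along the whole model thus involves topology as well.

Our results are asymptotic and concern non-singular points. The constants in the error bounds, and the neighborhoods on which they hold, depend on $k$ and on the estimator $S$. How to choose among the estimators of degree $\delta(\V)$ for small samples is left open.

\appendix

\section{The substitution lemma}

We prove Lemma \ref{lem:sigma}. The use of a general projection and Nakayama's lemma follows \cite[Proposition 2.2]{banecki}.

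If $Q(b)\neq0$, take $\sigma(X)=X$. Otherwise move $b$ to the origin, and let $Z=\V_\C\cap\{Q=0\}$, which has dimension $p-1$. A general real linear map $\pi:\R^d\to\R^p$ has the following properties:
\begin{itemize}
\item[(a)] it is an isomorphism on $\Tan_0$;
\item[(b)] its restriction to $Z$ is a finite morphism;
\item[(c)] its complex kernel meets $Z$ only at $0$.
\end{itemize}
Indeed, the kernel defines a linear space of dimension $d-p-1$ in $\mathbb{P}^{d-1}$. For (b) it must miss the points at infinity of $Z$, and for (c) the directions of the non-zero points of $Z$. Both sets have dimension at most $p-1$.

Put $u=\pi X$, and let $B$ be the local ring of $\R[u]$ at $0$. By (b), the ring
$$B'=B\otimes_{\R[u]}\R[X]/(\I,Q^2)$$
is a finite $B$-module. By (c) it is local, so $B'=\Oo_0/(\I,Q^2)$. By (a) its maximal ideal is generated by $u$. Nakayama's lemma shows that $B\to B'$ is onto. Choose $s\in B^d$ and $h\in B$ with
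$$X\equiv s(\pi X),\qquad Q\equiv h(\pi X)\qquad\mbox{modulo }(\I,Q^2).$$
Write $h$ for $h(\pi X)$. Since $Q(0)=0$, the second congruence says that $h$ is $Q$ times a unit in $\Oo_0/\I\Oo_0$. Hence there is $\gamma\in\Oo_0^d$ such that
$$\sigma(X):=s(\pi X)+h^2\gamma(X)\equiv X\qquad\mbox{modulo }\I\Oo_0 .$$
In particular $\sigma$ is the identity on $\V$.

Let $\mathcal{A}$ be the ring of real analytic germs at $0$. As $0$ is non-singular, $\I\mathcal{A}$ is the ideal of all germs vanishing on $\V$. By (a) there is an analytic germ $\tau:(\R^d,0)\to\V$ with $\pi\circ\tau=\pi$, and it is the identity on $\V$. From $\tau=\sigma\circ\tau$ we get
$$\sigma-\tau=h^2\,(\gamma-\gamma\circ\tau)\in(h^2\I\mathcal{A})^d .$$
So $g\circ\sigma-g\circ\tau\in h^2\I\mathcal{A}$ for every polynomial $g$.

For $g\in\I$ we have $g\circ\tau=0$, and so $g\circ\sigma\in h^2\I\mathcal{A}$. For $g=Q$, the germ $Q\circ\tau$ is $h$ times a unit, and therefore so is $Q\circ\sigma$. Together these give $g\circ\sigma\in(Q\circ\sigma)^2\I\mathcal{A}$ for $g\in\I$. Finally, $\mathcal{A}$ is faithfully flat over $\Oo_0$, since the two Noetherian local rings have the same completion. Hence $g\circ\sigma\in(Q\circ\sigma)^2\I\Oo_0$. \qed

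\end{document}
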